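\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}

\title{A sharp threshold and a dimension-free Berry--Esseen bound for testing the dimension of a random geometric graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a random geometric graph with $n$ nodes and radius $r_n$ on the $m$-dimensional torus. Yuan and Yu tested a hypothesized value of $m$ by comparing the numbers of triangles and two-edge paths. They proved asymptotic normality for fixed $m$, $r_n\to0$ and $nr_n^m\to\infty$. We replace these three assumptions by one necessary and sufficient condition. For arbitrary sequences of dimensions and of radii $r_n\le1/3$, a recalibrated form of their statistic has a standard normal null limit if and only if $\mu_n=n^3(3r_n^2)^m\to\infty$. When $\mu_n$ is bounded, no test of any kind is consistent. We also prove the Berry--Esseen bound $C((2r_n)^m+\mu_n^{-1})^{1/2}$ for the studentized statistic, with an absolute constant $C$, and show that it has the exact order in every fixed dimension.
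\end{abstract}

\noindent\textbf{MSC2020:} 62E20, 60F05, 05C80.\\
\textbf{Keywords:} random geometric graph, dimension test, Berry--Esseen bound, sharp threshold.

\section{Introduction}

Many networks are formed by linking objects that are close in some unobserved space. The random geometric graph (RGG) is the basic model of this mechanism \cite{P03}. Its nodes are independent random points, and two nodes are adjacent when they lie within a given radius of each other. Since only the graph is observed, the dimension $m$ of the space must be inferred from the edges.

Several consistent procedures are available. Bubeck, Ding, Eldan and R\'acz \cite{BDER} treated dense graphs on the sphere. Atamanchuk, Devroye and Lugosi \cite{ADL} estimated a fixed Euclidean dimension when $n^{3/2}r_n^m\to\infty$, and observed that below this scale the graph has only isolated edges. On the torus with the maximum distance, Friedrich, G\"obel, Katzmann and Schiller \cite{FGKS} recovered dimensions $m=o(\log n)$ at constant mean degree. Bangachev and Bresler \cite{BB} studied dimensions polynomial in $n$, where the radius tends to $1/2$.

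Yuan and Yu \cite{YY} gave a dimension test on the torus with an asymptotically exact level, and theirs is the closest work to this paper. Their main theorem is a central limit theorem for a studentized contrast between triangles and two-edge paths. It requires a fixed dimension, a vanishing radius and a diverging mean degree, and it gives no rate. In fixed dimension, normal limits for subgraph counts of sparser graphs are classical \cite[Chapter 3]{P03}, and D\"obler and Peccati \cite{DP} obtained rates for smooth test functions. Limit theorems for sparse Poisson models in growing dimension appear in \cite{BHRW}. These results do not give a bound for the studentized statistic that is uniform in the dimension and the density.

In this paper we determine exactly when the contrast yields a valid test, over the whole range $r_n\le1/3$ in which it is centered. The answer is that the expected number of triangles must diverge. This admits bounded and vanishing mean degrees, constant radii, and dimensions of order $\log n$. We prove a Berry--Esseen bound with an absolute constant, and a matching lower bound in every fixed dimension. We also show that no other test works below the threshold. The normal approximation combines the exchangeable-pair method of Shao and Zhang \cite{SZ,Z} with moment estimates that lose no exponential factor in $m$. The impossibility result comes from a tree-graph expansion of the likelihood ratio.

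\vskip 5mm
\noindent{\bf Notation:} The symbols $O,o,\Theta,O_P,o_P$ have their usual meanings as $n\to\infty$, and $\Rightarrow$ denotes convergence in law. The letters $c,C$ denote positive absolute constants that may change between occurrences. In particular, they do not depend on $n$, $m$ or $r_n$. We write $(n)_k=n(n-1)\cdots(n-k+1)$, $x_+=\max\{x,0\}$, $\sinc x=\sin(x)/x$ and $\|Y\|_k=(\E|Y|^k)^{1/k}$. The standard normal distribution function is $\Phi$, and $d_K(Y)=\sup_x|\PP(Y\le x)-\Phi(x)|$. A sum over $i\ne j\ne k$ runs over ordered triples of distinct indices.

\section{The hypotheses and the proposed test}

We use the model of \cite{YY}.

\begin{Definition}
Let $X_1,\dots,X_n$ be independent and uniform on the torus $[0,1)^m$, with distance
\[
d(x,y)=\max_{1\le k\le m}\min\{|x_k-y_k|,1-|x_k-y_k|\}.
\]
The graph $\mathcal G_n(m,r)$ has adjacency matrix $A_{ij}=I[d(X_i,X_j)\le r]$ for $i\ne j$, and $A_{ii}=0$.
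\end{Definition}

Given $A\sim\mathcal G_n(m,r)$ with $r$ unknown, the hypotheses are
\[
H_0:m=m_0,\qquad H_1:m\ne m_0.
\]
Throughout, $n\ge4$ and $0<r\le1/3$, and \emph{each of $m$, $m_0$ and $r=r_n$ may depend on $n$ in an arbitrary way}. Put
\[
p=(2r)^m,\qquad \theta=\Big(\frac34\Big)^m,\qquad \beta=\Big(\frac7{12}\Big)^m,\qquad
\mu_n=n^3p^2\theta=n^3(3r^2)^m .
\]
Then $p$ is the edge probability, and the expected number of triangles is asymptotic to $\mu_n/6$. The contrast of Yuan and Yu is
\[
D_n=\sum_{i\ne j\ne k}A_{ij}A_{jk}A_{ki}-\Big(\frac34\Big)^{m_0}\Lambda_n,
\qquad \Lambda_n=\sum_{i\ne j\ne k}A_{ij}A_{ik}.
\]
For $1/3<r\le1/2$ a triangle has probability $(3r^2+(3r-1)^2)^m$, so $D_n$ is not centered under $H_0$. We do not treat those radii. Our first result gives the null variance exactly.

\begin{Proposition}\label{prop}
For $0<q\le1$, define
\begin{align}
\sigma_{n,m}^2(q)&=2\theta(1-\theta)(3-2\theta)(n)_3\,q^2+K_m(q)(n)_4\,q^3,\label{var}\\
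K_m(q)&=(18-12\theta)\beta-16\theta^2+8\theta^3+2\theta^2\gamma_m(q),\nonumber\\
\gamma_m(q)&=\Big[\tfrac23+\tfrac13\big(2-q^{-1/m}\big)_+^3\Big]^m.\nonumber
\end{align}
Under $H_0$, $\E D_n=0$ and $\Var(D_n)=\sigma^2_{n,m}(p)$. Moreover, for all $m$ and $q$,
\begin{equation}\label{Kbound}
c\beta\le K_m(q)\le C\beta,\qquad 0\le\frac{d\log\sigma_{n,m}(q)}{d\log q}\le C.
\end{equation}
\end{Proposition}

The only unknown in the null variance is $p$. We therefore set
\[
\hat p=\binom n2^{-1}\sum_{i<j}A_{ij},\qquad T_n=\frac{D_n}{\sigma_{n,m_0}(\hat p)},
\]
with $T_n=0$ if $\hat p=0$.

\begin{Theorem}\label{thm1}
Let $\eps_n=(p+\mu_n^{-1})^{1/2}$, and suppose that $H_0$ holds.
\begin{itemize}
\item[(i)] For all $n\ge4$, $m\ge1$ and $0<r\le1/3$,
\[
\sup_x|\PP(T_n\le x)-\Phi(x)|\le C\eps_n .
\]
\item[(ii)] If $\eps_n\to0$, and either $m=O(1)$ or $p\mu_n=O(1)$, then $d_K(T_n)=\Theta(\eps_n)$.
\end{itemize}
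\end{Theorem}

For fixed $m$, the exact rate is therefore $r_n^{m/2}+(n^{3/2}r_n^m)^{-1}$, which is $n^{-1/2}$ at constant mean degree. The second case of (ii) shows that the term $\mu_n^{-1/2}$ also has the correct dependence on a growing dimension. We do not claim that the rate is exact when both $m$ and $p\mu_n$ diverge.

The normalizer $n^4\hat\sigma_{n2}^2/2$ of \cite{YY} estimates the second term of (\ref{var}). Under the assumptions of that paper the estimate is consistent and the second term dominates, so the statistic there equals $T_n(1+o_P(1))$. Hence Theorem \ref{thm1}(i) recovers their main theorem.

If $p$ does not tend to zero, then $T_n$ is not asymptotically normal, but this can be corrected. For $k\in\mathbb Z^m$, let
\[
\nu_k=3\prod_{j=1}^m\Big[\tfrac23\sinc(2\pi rk_j)+\tfrac13\sinc^2(\pi rk_j)\Big]
-2\prod_{j=1}^m\sinc(2\pi rk_j)-\prod_{j=1}^m\sinc^2(2\pi rk_j).
\]
Let $\Psi_{m,r}$ be the distribution function of
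\[
\xi_{m,r}=\Big(2\sum_k\nu_k^2\Big)^{-1/2}\sum_k\nu_k(Z_k^2-1),
\]
where the $Z_k$ are independent standard normal variables. Define
\[
T_n^*=\Phi^{-1}\big(\Psi_{m_0,\hat r}(T_n)\big),\qquad
\hat r=\min\{\hat p^{1/m_0}/2,\ 1/3\},
\]
with $T_n^*=0$ if $\hat p=0$. The values $\pm\infty$ are allowed.

\begin{Theorem}\label{thm2}
Under $H_0$,
\[
T_n^*\Rightarrow N(0,1)\quad\text{if and only if}\quad n^3(3r_n^2)^{m}\to\infty .
\]
Moreover, $T_n\Rightarrow N(0,1)$ if and only if $\mu_n\to\infty$ and $p\to0$.
\end{Theorem}

For fixed $m$ the condition is $n^{3/2}r_n^m\to\infty$, in place of $r_n\to0$ and $nr_n^m\to\infty$. For fixed $r$ it is $3\log n-m\log(1/(3r^2))\to\infty$, which locates the largest admissible dimension up to an additive constant. Since $\theta\ge p^{3/4}$, the condition holds for every sequence of dimensions when the mean degree is bounded away from zero.

For a level $\alpha\in(0,1)$, the \emph{calibrated dimension test} is
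\begin{equation}\label{test}
\text{reject $H_0$ if }|T_n^*|\ge\Phi^{-1}(1-\alpha/2).
\end{equation}
Its Type I error tends to $\alpha$ whenever $\mu_n\to\infty$. The next theorem gives its power and shows that its threshold cannot be improved.

\begin{Theorem}\label{thm3}
Let $A\sim\mathcal G_n(m,r)$ with $m\ne m_0$, and put $\mu_n^*=n^3p^2(3/4)^{\min\{m,m_0\}}$.
\begin{itemize}
\item[(i)] If $\mu_n^*\to\infty$, then $\PP(|T_n|\ge c(\mu_n^*)^{1/3})\to1$, and the power of (\ref{test}) tends to one.
\item[(ii)] Suppose that $\mu_n^*=O(1)$ and $r_0=p^{1/m_0}/2\le1/3$. For every sequence of tests of $\mathcal G_n(m_0,r_0)$ against $\mathcal G_n(m,r)$, the sum of the two error probabilities has a positive limit inferior. If $\mu_n^*\to0$, this sum is at least $1-o(1)$.
\end{itemize}
\end{Theorem}

Thus two models with equal edge density, different dimensions and radii at most $1/3$ can be distinguished consistently if and only if $\mu_n^*\to\infty$. If a null model has bounded $\mu_n$, part (ii) applies to the alternative with the same density and dimension $m_0-1$ (dimension $2$ if $m_0=1$). So wherever Theorem \ref{thm2} does not give a normal limit for $T_n^*$, no consistent test exists.

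\medskip
\noindent\textbf{Computation.} If $d_i$ are the degrees, then
$D_n=\tr(A^3)-(3/4)^{m_0}\sum_id_i(d_i-1)$.
Hence $T_n$ requires only the degrees and the triangle count, and none of the five four-node counts used in \cite{YY}. By (\ref{close}) below, the $p$-values based on $T_n$ and on $T_n^*$ differ by at most $C\sqrt{\hat p}$.

\section{Numerical illustration}

The numbers in this section are evaluations of (\ref{var}); no simulation is involved. For $r\le1/4$, the first term of (\ref{var}) is a fraction $\rho_m/(\rho_m+(n-3)p)$ of the variance, where
$\rho_m=2\theta(1-\theta)(3-2\theta)/K_m(2^{-m})$.
This term is negligible when the mean degree diverges. Table \ref{tab} shows that it matters at moderate degrees. For the tortoise network in \cite{YY}, with $n=136$, density $0.040$ and $m_0=4$, it is about $36\%$ of the null variance.

\begin{table}[ht]
\centering
\caption{Share of the first term in the null variance of $D_n$.}\label{tab}
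\begin{tabular}{lccccc}
\toprule
$m$&1&2&3&4&5\\
\midrule
$\rho_m$&1.50&1.96&2.47&3.05&3.74\\
Share when $(n-3)p=5$&0.23&0.28&0.33&0.38&0.43\\
Share when $(n-3)p=20$&0.07&0.09&0.11&0.13&0.16\\
\bottomrule
\end{tabular}
\end{table}

\section{Proof of main results}

We begin with six lemmas. Write $\mu=\mu_n$, $\eps=\eps_n$, $\lambda=np$ and $s^2=n(\lambda^2\theta+\lambda^3\beta)$. We often use
\begin{equation}\label{elem}
\theta^2\le\beta\le\theta^{5/3},\qquad p\le\theta^{4/3},\qquad
\max\Big\{\frac1n,\frac1{n^2p}\Big\}\le\eps^2 .
\end{equation}
These follow from $9/16<7/12<(3/4)^{5/3}$, from $2/3<(3/4)^{4/3}$, and from $n\eps^2\ge\lambda+\lambda^{-2}$.

\begin{Lemma}\label{lem1}
\begin{itemize}
\item[(a)] Translation-invariant functions of two sets of sample points are independent if the sets share at most one point. In particular, the edge indicators of a forest are independent.
\item[(b)] Let $F_{12}=\E[A_{13}A_{23}\mid X_1,X_2]$. Then $0\le F_{12}\le p$, $\E F_{12}=p^2$, $\E F_{12}^2=p^3\gamma_m(p)$, and
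\[
\E[A_{12}F_{12}]=p^2\theta,\qquad \E[A_{12}F_{12}^2]=p^3\beta,\qquad
\E[A_{12}F_{12}^4]=p^5(31/80)^m .
\]
\item[(c)] A given cycle of length $\ell\ge3$ is present with probability at most $p^{\ell-1}\theta$.
\end{itemize}
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{lem1}:}
(a) Given the shared point, the two functions are independent, and their laws do not depend on its position.

(b) All quantities factor over the coordinates, so let $m=1$. If $X_1-X_2=x\in[0,1)$ modulo one, then $F_{12}=(2r-x)_++(2r-1+x)_+$. Integration gives $\E F_{12}=4r^2$ and $\E F_{12}^2=\frac{16}3r^3+\frac13(4r-1)_+^3$. Since $r\le1/3$, we have $F_{12}=2r-d(X_1,X_2)$ on $\{A_{12}=1\}$. Hence $\E[A_{12}F_{12}^k]=(2r)^{k+1}\int_0^1(1-u/2)^kdu$. The integral equals $3/4$, $7/12$, $31/80$ for $k=1,2,4$.

(c) The case $\ell=3$ is in (b). For $\ell\ge4$, the probability is the trace of the $\ell$th power of the integral operator with kernel $A_{12}$. This operator is self-adjoint with norm $p$, so the trace is at most $p^{\ell-4}\E F_{12}^2$. Finally, $\gamma_m(p)\le(17/24)^m\le\theta$.
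\qed

\medskip
In the next two lemmas there may be up to $3n$ independent uniform points. A \emph{triple} is a set $S=\{i,j,k\}$ of three indices. As in \cite{YY}, define
\[
h_S=6A_{ij}A_{jk}A_{ki}-2\theta(A_{ij}A_{ik}+A_{ij}A_{jk}+A_{ik}A_{jk}).
\]
Then $\E h_S=0$ and $|h_S|\le6$. Under $H_0$, $D_n$ is the sum of $h_S$ over the triples in $\{1,\dots,n\}$. Put
\begin{equation}\label{g}
g_{12}=\E[h_{123}\mid X_1,X_2]=(6A_{12}-2\theta)F_{12}-4\theta pA_{12},
\end{equation}
and $G_{12}=\E[|h_{123}|\mid X_1,X_2]\le(6A_{12}+2\theta)F_{12}+4\theta pA_{12}$. By Lemma \ref{lem1} and (\ref{elem}),
\begin{equation}\label{G}
G_{12}\le Cp,\quad \E G_{12}\le Cp^2\theta,\quad \E G_{12}^2\le Cp^3\beta,\quad \E G_{12}^4\le Cp^5\theta^2 .
\end{equation}
The convolution operator with kernel $G_{12}$ has norm $\E G_{12}$ and squared Hilbert--Schmidt norm $\E G_{12}^2$. Therefore
\begin{equation}\label{Gcycle}
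\E[G_{12}G_{23}G_{31}]\le Cp^5\theta\beta,\qquad
\E[G_{12}G_{23}G_{34}G_{41}]\le Cp^7\theta^2\beta .
\end{equation}

Consider a list of triples, with repetitions allowed. It is \emph{connected} if it cannot be split into two nonempty sublists with disjoint unions. It is \emph{inseparable} if it cannot be split into two nonempty sublists whose unions share at most one point. A point is \emph{private} if it lies in only one entry of the list. Let $v$ be the size of the union of the list, and let $J=\E\prod|h_S|$, with the product taken over the list.

\begin{Lemma}\label{lem2}
\begin{itemize}
\item[(a)] For a connected list of at most four triples, $J\le Cp^2\theta$ if $v=3$, and $J\le Cp^{v-1}\beta$ if $v\ge4$.
\item[(b)] For a connected list of three triples with $v=6$, $J\le Cp^5\theta\beta$.
\item[(c)] An inseparable list of four triples has $v\le8$. For $v=6,7,8$, the value of $J$ is at most $Cp^5\theta^2$, $Cp^6\theta\beta$, $Cp^7\beta^2$, respectively.
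\end{itemize}
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{lem2}:}
By (\ref{G}), appending a triple with $0$, $1$ or $2$ new points multiplies $J$ by at most $C$, $Cp$ or $Cp^2\theta$. A connected list can be built in this way from any intersecting pair of its entries. A pair with exactly two common points has $J\le Cp^3\beta$. A pair with exactly one has $J\le Cp^4\theta^2\le Cp^4\beta$. If $v\ge4$, there is a pair of one of these two kinds. If $v=3$, all entries coincide. This proves (a).

In (b), the triples are distinct. If two of them share two points, the third brings two new points, and the bound follows. Otherwise, inclusion--exclusion shows that each pair shares exactly one point and no point lies in all three. Then $J=\E[G_{12}G_{23}G_{31}]$, and (\ref{Gcycle}) applies.

In (c), inseparability implies that each triple has at most one private point. Counting incidences gives $12\ge2v-4$, so $v\le8$.

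Let $v=6$. If two triples share exactly one point, we build the list from that pair and get $J\le Cp^5\theta^2$. Otherwise, intersecting triples share at least two points. Intersection is then a transitive relation on the list, so every pair shares at least two points. Since $v=6$, each triple after the first brings exactly one new point, and the third and fourth must contain the intersection of the first two. Thus $J=\E G_{12}^4\le Cp^5\theta^2$.

Let $v=7$. Since $12<2v$, some triple has a private point. Remove that triple. The remaining list has six points. It is connected, since otherwise one of its two parts would meet the removed triple in at most one point, contrary to inseparability. By (b), $J\le Cp\cdot p^5\theta\beta$.

Let $v=8$. Each triple has one private point, and each other point lies in exactly two triples. By connectedness, the four pairs of nonprivate points form a four-cycle. Now use (\ref{Gcycle}) and $\theta^2\le\beta$.
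\qed

\medskip
Let $\omega(S,S')=\E[h_Sh_{S'}]$. For a list $S_1,\dots,S_4$, write $\omega_{ab}=\omega(S_a,S_b)$ and
\[
\kappa(S_1,\dots,S_4)=\E[h_{S_1}h_{S_2}h_{S_3}h_{S_4}]-\omega_{12}\omega_{34}-\omega_{13}\omega_{24}-\omega_{14}\omega_{23}.
\]

\begin{Lemma}\label{lem3}
We have $\omega\ge0$ and, for each index $i$,
\[
\sum_{S\ni i}\sum_{S'}\omega(S,S')\le\frac{Cs^2}n,\qquad
\sum_{S_1,\dots,S_4}|\kappa(S_1,\dots,S_4)|\le Cs^4\eps^2 .
\]
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{lem3}:}
The value of $\omega(S,S')$ is $0$ if $|S\cap S'|\le1$, is $\E g_{12}^2\le Cp^3\beta$ if $|S\cap S'|=2$, and is $\E h_S^2\le Cp^2\theta$ if $S=S'$. This proves the first two claims.

The joint cumulant $\kappa$ vanishes unless the list is inseparable, by Lemma \ref{lem1}(a). For an inseparable list, $S_1\cup S_2$ meets $S_3\cup S_4$. Summing over a common point shows that the terms $\omega_{12}\omega_{34}$ contribute at most $Cn(s^2/n)^2\le Cs^4\eps^2$. The other two pairings obey the same bound. There are at most $Cn^v$ lists with $v$ points, so by Lemma \ref{lem2} the fourth moments contribute at most
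\[
Cn\big(\lambda^2\theta+\lambda^3\beta+\lambda^4\beta+\lambda^5\theta^2+\lambda^6\theta\beta+\lambda^7\beta^2\big).
\]
On the other hand,
\[
s^4/\mu\ge n\lambda^2\theta,\qquad s^4p\ge n(\lambda^5\theta^2+\lambda^6\theta\beta+\lambda^7\beta^2).
\]
The two remaining terms are controlled by $\beta\le\theta^{5/3}$, which gives
\[
\lambda^3\beta\le(\lambda^2\theta)^{2/3}(\lambda^5\theta^2)^{1/3},\qquad
\lambda^4\beta\le(\lambda^2\theta)^{1/3}(\lambda^5\theta^2)^{2/3}.
\]
\qed

\medskip
Let $X'$ and $X''$ be independent copies of $X=(X_1,\dots,X_n)$. For a function $U$ of $(X,X',X'')$, let $\pi_iU$ be its value after interchanging $X_i$ and $X_i'$, and put $\Delta_iU=U-\pi_iU$. The $\pi_i$ are commuting involutions that preserve expectations. The next lemma is a version of \cite[Corollary 4.3]{Z}, which builds on \cite{SZ}. We include their short argument.

\begin{Lemma}\label{lem4}
Let $W=W(X)$, $U=U(X)$ and $V=V(X,X'')$ be bounded, with $\sum_i\E[\Delta_iV\mid X]=W$. Put $\Gamma=\frac12\sum_i\Delta_iV\Delta_iW$. Then
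\begin{align}
\E[WU]&=\frac12\sum_i\E[\Delta_iV\Delta_iU],\label{ibp}\\
d_K(W+U)&\le\E|1-\Gamma|+2\E\Big|\sum_i|\Delta_iV|\Delta_iW\Big|+\E|U|+3\sum_i\E|\Delta_iV\Delta_iU|.\label{stein}
\end{align}
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{lem4}:}
Identity (\ref{ibp}) follows from $\E[(\Delta_iV)\pi_iU]=-\E[(\Delta_iV)U]$. Let $f$ be the bounded solution of $f'(x)-xf(x)=I[x\le z]-\Phi(z)$. By \cite[Lemma 2.3]{CGS}, $|f|$, $|f'|$ and $|xf(x)|$ are at most one, and $xf(x)$ is nondecreasing. Put $Y=W+U$ and $\phi(x)=xf(x)+I[x>z]$. Since $|f'(x)-f'(y)|\le|\phi(x)-\phi(y)|$ and $\phi$ is nondecreasing,
\[
|\Delta_if(Y)-f'(Y)\Delta_iY|\le\Delta_iY\,\Delta_i\phi(Y).
\]
By symmetry, $\frac12\E[|\Delta_iV|\Delta_iY\Delta_i\phi(Y)]=\E[|\Delta_iV|\Delta_iY\phi(Y)]$. Applying (\ref{ibp}) with $f(Y)$ in place of $U$, we obtain
\[
|\E[f'(Y)-Yf(Y)]|\le\E\Big|1-\frac12\sum_i\Delta_iV\Delta_iY\Big|+2\E\Big|\sum_i|\Delta_iV|\Delta_iY\Big|+\E|U|.
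\]
Substituting $\Delta_iY=\Delta_iW+\Delta_iU$ gives (\ref{stein}).
\qed

\medskip
For the lower bound we need the sign of a third moment. Define probability densities on $\mathbb R$ by
\[
a(u)=\tfrac12I[|u|\le1],\qquad b(u)=\tfrac13(2-|u|)I[|u|\le1],\qquad t=a*a,
\]
and let $\psi=3b^{\otimes m}-2a^{\otimes m}-t^{\otimes m}$. By (\ref{g}) and the proof of Lemma \ref{lem1},
\begin{equation}\label{gpsi}
g_{12}=2^{m+1}p\theta\sum_{z\in\mathbb Z^m}\psi\Big(\frac{X_1-X_2+z}r\Big).
\end{equation}

\begin{Lemma}\label{lem5}
For every $m\ge1$, the number $\tau_m=2^m(\psi*\psi*\psi)(0)$ is positive.
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{lem5}:}
Let $U,U'$ be independent with density $b$, and put $Y=U+U'$. Direct integration gives
\begin{gather*}
\E|U|=\tfrac49,\qquad \E U^2=\tfrac5{18},\qquad \E|U|^3=\tfrac15,\\
\PP(|Y|\le1)=\tfrac{29}{36},\qquad \E|Y|=\tfrac{82}{135},\qquad \E(1-|Y|)_+=\tfrac9{20}.
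\end{gather*}
Also $a^{*3}(u)=(3-u^2)/8$ and $a^{*4}(u)=\frac13-\frac{u^2}8+\frac{|u|^3}{32}$ for $|u|\le1$, and $a^{*6}(0)=11/40$. Expanding the convolution gives $\tau_m=\sum_jc_jx_j^m$, where $x_j$ is twice the value at zero of the convolution of the three indicated densities:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccccccccc}
&bbb&bba&baa&aaa&bbt&bat&aat&btt&att&ttt\\ \hline
c_j&27&-54&36&-8&-27&36&-12&9&-6&-1\\
x_j&\frac{113}{135}&\frac{29}{36}&\frac79&\frac34&\frac{94}{135}&\frac{49}{72}&\frac23&\frac{439}{720}&\frac{115}{192}&\frac{11}{20}\\
H(x_j)&0&\frac{17}{20}&\frac1{10}&\frac7{20}&\frac{109}{270}&-\frac1{180}&\frac2{15}&\frac7{360}&\frac{91}{960}&\frac{23}{160}
\end{array}
\]
Here $H(y)=\sum_jc_j(x_j-y)_+$. This function is linear between consecutive $x_j$ and constant on $[0,11/20]$. Thus $\tau_1=H(0)=23/160$. For $m\ge2$,
\[
\tau_m=m(m-1)\int_0^1y^{m-2}H(y)\,dy .
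\]
We have $H\ge0$ outside $(2/3,94/135)$, and $H\ge-1/180$ on that interval. On the longer interval $[94/135,3/4]$ we have $H\ge7/20$. Since $y^{m-2}$ is nondecreasing, the integral is positive.
\qed

\medskip
The last lemma compares $\mathcal G_n(m,r)$ with the Erd\H os--R\'enyi law $Q$ of edge probability $p$. Its proof uses the tree-graph identity of O.~Penrose \cite{P67}, in the minimum spanning tree form found in \cite{PY}. A different cluster expansion, over coordinates, is used in \cite{BB}.

\begin{Lemma}\label{lem6}
Let $L$ be the likelihood ratio of $\mathcal G_n(m,r)$ with respect to $Q$. If $\mu=O(1)$, then $\lambda\to0$, $\E_Q|L-1|=O(\mu)$, and
\begin{equation}\label{contig}
\lim_{\eta\downarrow0}\limsup_{n\to\infty}Q(L\le\eta)=0 .
\end{equation}
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{lem6}:}
By (\ref{elem}), $\lambda^3=\mu p/\theta\le\mu p^{1/4}$. Hence $p\to0$, and then $\lambda\to0$.

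Let $(y_e)$ be edge indicators with law $Q$, independent of $X$. Put $\chi_e=(y_e-p)/(p(1-p))$ and $Y_e=\chi_e(A_e-p)$. Then $1+Y_e=I[y_e=A_e]\,p^{-y_e}(1-p)^{y_e-1}$, so $L=\E_X\prod_e(1+Y_e)$. Expanding the product and grouping the edges into connected components gives
\begin{equation}\label{poly}
L=\sum_{\mathcal B}\prod_{B\in\mathcal B}w_B,\qquad
w_B=\E_X\sum_{\mathcal H}\prod_{e\in\mathcal H}Y_e .
\end{equation}
Here $\mathcal B$ runs over families of pairwise disjoint node sets of size at least two, including the empty family, and $\mathcal H$ runs over connected graphs with node set $B$. By Lemma \ref{lem1}(a), $\E_X\prod_{e\in\mathcal T}Y_e=0$ for each tree $\mathcal T$ on $B$. In particular, $w_B=0$ if $|B|=2$.

Fix an order on the pairs of nodes. For a tree $\mathcal T$ on $B$, let $\mathcal R(\mathcal T)$ consist of the pairs that come after every edge of the tree path joining their endpoints. A connected graph has minimum spanning tree $\mathcal T$ exactly when it lies between $\mathcal T$ and $\mathcal T\cup\mathcal R(\mathcal T)$. Therefore
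\begin{align*}
w_B&=\sum_{\mathcal T}\E_X\Big[\prod_{e\in\mathcal T}Y_e\,\Big(\prod_{e\in\mathcal R(\mathcal T)}(1+Y_e)-1\Big)\Big]\\
&=\sum_{\mathcal T}\sum_{e'\in\mathcal R(\mathcal T)}\E_X\Big[\prod_{e\in\mathcal T\cup\{e'\}}Y_e\prod_{e\in\mathcal R(\mathcal T),\,e<e'}(1+Y_e)\Big].
\end{align*}
Given $X$, the $Y_e$ are independent, $1+Y_e$ is nonnegative with mean one, and $\E_Q|Y_e|\le2(A_e+p)$. With $k=|B|$, it follows that
\[
\E_Q|w_B|\le2^k\sum_{\mathcal T}\sum_{e'\notin\mathcal T}\E\prod_{e\in\mathcal T\cup\{e'\}}(A_e+p)\le(4k)^kp^{k-1}\theta .
\]
For the last step, there are at most $k^k$ choices of $(\mathcal T,e')$. Each product expands into $2^k$ terms, and each term has expectation at most $p^{k-1}\theta$, by Lemma \ref{lem1}(a), (c) and $p\le\theta$. Since $\binom nk\le(3n/k)^k$,
\begin{equation}\label{wsum}
\sum_{|B|=k}\E_Q|w_B|\le12^k\lambda^{k-3}\mu,\qquad k\ge3 .
\end{equation}
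The $w_B$ of disjoint sets are independent under $Q$. Thus
$\E_Q|L-1|\le\exp(\sum_B\E_Q|w_B|)-1=O(\mu)$.

Let $L_3$ be the part of (\ref{poly}) in which all sets have size three. In the same way, (\ref{wsum}) gives $\E_Q|L-L_3|=O(\lambda\mu)=o(1)$. From now on, $B$ and $B'$ are triples. Then
\[
w_B=p^2(\theta-p)\prod_{e\subset B}\chi_e ,
\]
and $\Sigma=\sum_B|w_B|$ has bounded expectation. Moreover,
\[
\Big|L_3-\prod_B(1+w_B)\Big|\le\exp(\Sigma)\sum_{B\ne B',\,B\cap B'\ne\emptyset}|w_Bw_{B'}| .
\]
Since $\E_Q|\chi_e|=2$ and $\E_Q\chi_e^2\le3/p$, the last sum has expectation at most $C(n^5p^4+n^4p^3)\theta^2\le C\mu(\lambda^2+\lambda)=o(1)$. The negative values of $w_B$ are $-(\theta-p)/(1-p)$ and $-p^2(\theta-p)/(1-p)^3$. For large $n$ both are at least $-3/4$, so $1+w_B\ge\exp(-2|w_B|)$. Hence $L\ge\exp(-2\Sigma)-o_P(1)$ under $Q$, which proves (\ref{contig}).
\qed

\subsection{Proof of Proposition \ref{prop}}

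Since $\E h_S=0$, we have $\E D_n=0$. By Lemma \ref{lem1}(a),
\[
\Var(D_n)=\frac{(n)_3}6\,\E h_{123}^2+\frac{(n)_4}2\,\E g_{12}^2 .
\]
The variable $h_{123}$ equals $6(1-\theta)$ with probability $p^2\theta$, equals $-2\theta$ with probability $3p^2(1-\theta)$, and is zero otherwise. So $\E h_{123}^2=12\theta(1-\theta)(3-2\theta)p^2$. Squaring (\ref{g}) and using Lemma \ref{lem1}(b) gives
\[
\E g_{12}^2=p^3\big[(36-24\theta)\beta-32\theta^2+16\theta^3+4\theta^2\gamma_m(p)\big]=2p^3K_m(p).
\]
This proves the variance formula.

For $r=1/4$ we have $g_{12}=-2\theta F_{12}<0$ when $1/4<d(X_1,X_2)<1/2$. Hence $K_m(2^{-m})>0$ for every $m$. Also $K_m(2^{-m})/\beta\to18$ as $m\to\infty$, because $\theta^2/\beta=(27/28)^m$. Thus $K_m(2^{-m})\ge c\beta$. Since $\gamma_m(2^{-m})\le\gamma_m(q)\le1$, the first part of (\ref{Kbound}) follows. Finally,
\[
0\le q\gamma_m'(q)\le q^{-1/m}\big(2-q^{-1/m}\big)_+^2\le2 .
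\]
So $0\le qK_m'(q)\le4\theta^2\le CK_m(q)$, which gives the second part.
\qed

\subsection{Proof of Theorem \ref{thm1}}

Write $\sigma=\sigma_{n,m}(p)$ and $W=D_n/\sigma$. By Proposition \ref{prop}, $cs\le\sigma\le Cs$.

\medskip\noindent\emph{Part (i).} We may assume $\eps\le1$. Writing $h$ as a function of three points, put
\[
V=\frac W3+\frac1{6\sigma}\sum_{i<j}\sum_{k\ne i,j}h(X_i,X_j,X_k'').
\]
Let $W_2=\sigma^{-1}(n-2)\sum_{i<j}g_{ij}$. The operator $\sum_i\E[\Delta_i(\cdot)\mid X]$ maps $W$ to $3W-W_2$, and it maps the second term of $V$ to $W_2/3$. Hence it maps $V$ to $W$, and Lemma \ref{lem4} applies. By (\ref{ibp}), $\E\Gamma=1$.

First we bound the first two terms of (\ref{stein}). Consider triples among the $3n$ points of $X,X',X''$, and let $\mathcal S_i$ be the set of those containing $X_i$ or $X_i'$. Each triple lies in at most three of the sets $\mathcal S_i$. Let $U_1,U_2\in\{V,W\}$. Then $\sigma\Delta_iU_1$ is a linear combination of the $h_S$ with $S\in\mathcal S_i$, and $\sigma\Delta_j\Delta_iU_1$ is one of the $h_S$ with $S\in\mathcal S_i\cap\mathcal S_j$. All coefficients are at most $4$ in absolute value. The covariance of $h_{S_1}h_{S_2}$ and $h_{S_3}h_{S_4}$ is $\kappa+\omega_{13}\omega_{24}+\omega_{14}\omega_{23}$. So Lemma \ref{lem3} and (\ref{elem}) give
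\begin{equation}\label{e1}
\Var\Big(\sum_i\Delta_iU_1\Delta_iU_2\Big)
\le\frac C{\sigma^4}\Big[\sum|\kappa|+\sum_i\Big(\sum_{S\in\mathcal S_i}\sum_{S'}\omega(S,S')\Big)^2\Big]\le C\eps^2 .
\end{equation}
The same bracket bounds the next sum, in which there are at most three choices of $j$ once $S_1$ is fixed:
\begin{equation}\label{e2}
\sum_{i,j}\E\big[(\Delta_j\Delta_iU_1)^2(\Delta_iU_2)^2\big]
\le\frac C{\sigma^4}\sum_i\sum_{S_1,\dots,S_4\in\mathcal S_i}\big|\E[h_{S_1}h_{S_2}h_{S_3}h_{S_4}]\big|\le C\eps^2 .
\end{equation}
Write $N_U=(\sum_i(\Delta_iU)^2)^{1/2}$. Lemma \ref{lem3} also gives $\E N_{U_1}^2\le C$ and $\E W^4\le3+C\eps^2$. With (\ref{e1}), this yields
\begin{equation}\label{e3}
\|\Gamma-1\|_2\le C\eps,\qquad \|N_V\|_4+\|N_W\|_4+\|W\|_4\le C.
\end{equation}

Let $Y_i=|\Delta_iV|\Delta_iW$. Since $\pi_iY_i=-Y_i$, we have $\E[\Delta_jY_i\,\Delta_iY_j]=4\E[Y_iY_j]$ for all $i,j$. Also
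\[
|\Delta_jY_i|\le|\Delta_j\Delta_iV|\,|\Delta_iW|+\pi_j\big(|\Delta_iV|\,|\Delta_j\Delta_iW|\big).
\]
Hence (\ref{e2}) gives
\begin{equation}\label{e4}
\E\Big(\sum_iY_i\Big)^2\le\frac14\sum_{i,j}\E(\Delta_jY_i)^2\le C\eps^2 .
\end{equation}

Next we account for the estimated variance. Let $\delta=\hat p/p-1$. Distinct edge indicators are pairwise independent, so
\begin{equation}\label{delta}
\E N_\delta^2=4\E\delta^2=\frac{4(1-p)}{\binom n2p}\le\frac C{n^2p}\le C\eps^2 .
\end{equation}
Let $\bar\delta$ be the point of $[-1/2,1/2]$ nearest to $\delta$, and let $R=\sigma/\sigma_{n,m}(p(1+\bar\delta))$. This is well defined because $p\le2/3$. By (\ref{Kbound}), $R$ is a $C$-Lipschitz function of $\delta$ that equals one at $\delta=0$. Put $U=(R-1)W$. Then
\begin{equation}\label{e5}
\PP(T_n\ne W+U)\le\PP(|\delta|>1/2)\le\frac C{n^2p},\qquad \E|U|\le\frac C{\sqrt{n^2p}} .
\end{equation}
We have $\Delta_iU=(R-1)\Delta_iW+(\pi_iW)\Delta_iR$. Applying $\pi_i$ inside the expectation of the second term, and then using H\"older's inequality, (\ref{e3}) and (\ref{delta}), we get
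\[
\sum_i\E|\Delta_iV\Delta_iU|\le C\|\delta\|_2\|N_V\|_4\|N_W\|_4+C\|W\|_4\|N_V\|_4\|N_\delta\|_2\le C\eps .
\]
Together with (\ref{stein}), (\ref{e3}), (\ref{e4}) and (\ref{e5}), this proves (i).

\medskip\noindent\emph{Part (ii).} Note that $p\mu=\lambda^3\theta$. By passing to subsequences, it suffices to prove $\liminf d_K(T_n)/\eps>0$ in three cases:
\begin{itemize}
\item[(a)] $m$ is constant and $\lambda=O(1)$;
\item[(b)] $m$ is constant and $\lambda\to\infty$;
\item[(c)] $m\to\infty$ and $\lambda^3\theta=O(1)$.
\end{itemize}

In case (a), $\sigma=\Theta(\sqrt\mu)=\Theta(1/\eps)$, and $D_n\in4^{-m}\mathbb Z$. So there is $\eta>0$, independent of $n$, such that $T_n\notin(0,\eta\eps]$ whenever $|\delta|\le1/2$. By (\ref{e5}), $T_n$ lies in this interval with probability $O(\eps^2)$. The standard normal probability of the interval is $\Theta(\eps)$, and the claim follows.

In cases (b) and (c), we first show that
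\begin{equation}\label{third}
\liminf\E W^3/\eps>0,\qquad (n^2p)^{-1}=o(\eps^2).
\end{equation}
Only inseparable lists of three triples contribute to $\E D_n^3$. Each triple in such a list has at most one private point, so $v\le6$. There are $(n)_6$ such lists with $v=6$, and each contributes $\E[g_{12}g_{23}g_{31}]$.

In case (b), $r\to0$. For $r<1/6$, (\ref{gpsi}) gives $\E[g_{12}g_{23}g_{31}]=8\theta^3\tau_mp^5$. By Lemma \ref{lem2}(a),
\[
\E D_n^3=8\theta^3\tau_m(n)_6p^5+O(n^5p^4).
\]
Here $\sigma^2=\Theta(n^4p^3)$, $\eps^2=\Theta(p)$ and $(n^2p)^{-1}=p/\lambda^2$. Thus (\ref{third}) follows from Lemma \ref{lem5}.

In case (c), the lists with $v=3$ contribute $\binom n3\E h_{123}^3=(36+o(1))\mu$. By Lemma \ref{lem2}(a), (b), the others contribute at most
\[
Cn(\lambda^3\beta+\lambda^4\beta+\lambda^5\theta\beta)=O(\mu\beta\theta^{-5/3})=o(\mu)
\]
in absolute value. Here $\sigma^2=\Theta(\mu)$, $\eps^2=\Theta(1/\mu)$ and $(n^2p)^{-1}=\lambda\theta/\mu=o(1/\mu)$. So (\ref{third}) holds again.

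It remains to convert (\ref{third}) into a bound on $d_K(T_n)$. Cumulants are used for a similar purpose on Wiener space in \cite{NP}. Fix a smooth compactly supported function $\zeta$ that equals one on $[-1,1]$. For $M\ge1$, put $f_1(x)=x^2\zeta(x/M)$ and $f_2(x)=x^2-f_1(x)$. With $\mathcal Lf(x)=xf(x)-f'(x)$,
\[
\E W^3=\E\mathcal Lf_1(W)+\E\mathcal Lf_2(W).
\]
The function $\mathcal Lf_1$ is smooth, has compact support, and has mean zero under $N(0,1)$. Integration by parts, (\ref{e5}) and (\ref{third}) give
\[
|\E\mathcal Lf_1(W)|\le C_M\,d_K(T_n)+o(\eps),
\]
where $C_M$ depends only on $M$. Next, $|f_2'(x)|\le Cx^2/M$ and $|f_2'''|\le C_M$. By the trapezoidal rule,
\[
\Big|\Delta_if_2(W)-\tfrac12\big(f_2'(W)+f_2'(\pi_iW)\big)\Delta_iW\Big|\le C_M|\Delta_iW|^3 .
\]
Since $\Delta_iV\Delta_iW$ is invariant under $\pi_i$, identity (\ref{ibp}) gives
\[
|\E\mathcal Lf_2(W)|\le\E|f_2'(W)(\Gamma-1)|+C_M\sum_i\E\big[|\Delta_iV||\Delta_iW|^3\big]\le\frac{C\eps}M+C_M\eps^2 .
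\]
The last step uses (\ref{e3}) and the terms $j=i$ of (\ref{e2}), for which $\Delta_i\Delta_i=2\Delta_i$. Choosing $M$ large and fixed, we conclude from (\ref{third}) that $\liminf d_K(T_n)/\eps>0$.
\qed

\subsection{Proof of Theorem \ref{thm2}}

We have $b(u)=\frac23a(u)+\frac13(1-|u|)_+$. By (\ref{gpsi}), the Fourier coefficients of $g_{12}$, as a function of $X_1-X_2$, are therefore $2p^2\theta\nu_k$. These are the eigenvalues of the operator with kernel $g_{12}$. Parseval's identity and (\ref{Kbound}) give $\sum_k\nu_k^2\ge c/p$, while $|\nu_k|\le6$. The Berry--Esseen inequality for independent summands then yields $\sup_x|\Psi_{m,r}(x)-\Phi(x)|\le C(2r)^{m/2}$ for all $r\le1/3$. Since $(2\hat r)^m\le\hat p$,
\begin{equation}\label{close}
|\Phi(T_n^*)-\Phi(T_n)|\le C\sqrt{\hat p}.
\end{equation}
So if $p\to0$, then $T_n^*\Rightarrow N(0,1)$ if and only if $T_n\Rightarrow N(0,1)$.

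By Lemma \ref{lem1}(a), $\E\Lambda_n=(n)_3p^2$ and $\Var(\Lambda_n)\le C(n^3p^2+n^4p^3)$. With (\ref{delta}), this shows that
\begin{equation}\label{lln}
\Lambda_n=n^3p^2(1+o_P(1))\quad\text{and}\quad\delta=o_P(1)\qquad\text{if }n^3p^2\to\infty .
\end{equation}

Every subsequence has a further subsequence that falls under one of the following three cases, so it suffices to treat these.

\medskip\noindent\emph{Case 1: $\mu\to\infty$ and $p\to0$.} Both statistics converge to $N(0,1)$, by Theorem \ref{thm1}(i) and (\ref{close}).

\medskip\noindent\emph{Case 2: $m$ is constant and $r\to r_*>0$.} Here $\mu\to\infty$. The kernel $g$ depends continuously on $r$ in $L^2$. Let $g^*$ be its value at $r_*$. By the Hoeffding decomposition, $D_n-(n-2)\sum_{i<j}g_{ij}$ has second moment $O(n^3)$. The variables $g_{ij}-g^*_{ij}$ are centered and uncorrelated, and $\sigma^2\sim n^4\|g^*_{12}\|_2^2/2$. Hence
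\[
W=\frac{\sqrt2}{n\|g_{12}^*\|_2}\sum_{i<j}g_{ij}^*+o_P(1).
\]
For a fixed symmetric square-integrable kernel $g^*$ with $\E[g^*_{12}\mid X_1]=0$ and eigenvalues $\ell_k$, one has $\frac2n\sum_{i<j}g^*_{ij}\Rightarrow\sum_k\ell_k(Z_k^2-1)$ \cite[Section 5.5.2]{S}. With (\ref{lln}) and (\ref{Kbound}), we obtain $T_n\Rightarrow\xi_{m,r_*}$. This limit is not normal, since its fourth cumulant is $12\sum_k\nu_k^4/(\sum_k\nu_k^2)^2>0$.

The function $\Psi_{m,r_*}$ is continuous, and $r\mapsto\xi_{m,r}$ is continuous in $L^2$ by Parseval's identity. Since $\hat r\to r_*$ in probability, $\sup_x|\Psi_{m,\hat r}(x)-\Psi_{m,r_*}(x)|=o_P(1)$. Thus $\Psi_{m,\hat r}(T_n)$ converges in law to the uniform distribution on $(0,1)$, and $T_n^*\Rightarrow N(0,1)$.

\medskip\noindent\emph{Case 3: $\mu=O(1)$.} Here $p\to0$, so it suffices to show that $T_n$ does not converge to $N(0,1)$. By (\ref{contig}), $\liminf Q(E_n)>0$ implies $\liminf\PP(E_n)>0$ for any graph events $E_n$. We may assume that $n^3p^2$ is bounded or tends to infinity.

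If $n^3p^2$ is bounded, we use Harris's inequality, which says that decreasing events are positively correlated under $Q$. It gives $Q(\Lambda_n=0)\ge(1-p^2)^{n^3}$, which is bounded away from zero. Since $\Lambda_n=0$ implies $T_n=0$, we get $\liminf\PP(T_n=0)>0$.

If $n^3p^2\to\infty$, let $E_n$ be the event that there is no triangle. Then $Q(E_n)\ge1-\lambda^3\to1$, so $\liminf\PP(E_n)>0$. On $E_n$ we have $T_n=-\theta\Lambda_n/\sigma_{n,m}(\hat p)$. By (\ref{lln}), this ratio is $-\mu/\sigma+o_P(1)$, because $\mu/\sigma\le C\sqrt\mu$ is bounded.

In both situations, $T_n$ lies in a deterministic interval of length $o(1)$ with probability bounded away from zero. This excludes a normal limit.
\qed

\subsection{Proof of Theorem \ref{thm3}}

(i) Let $\theta_*=(3/4)^{\min\{m,m_0\}}$. With $h_S$ defined at the true dimension,
\[
D_n=\sum_Sh_S+\big(\theta-(3/4)^{m_0}\big)\Lambda_n,\qquad |\theta-(3/4)^{m_0}|\ge\theta_*/4 .
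\]
For $k\in\{m,m_0\}$ and large $n$, (\ref{Kbound}) and (\ref{elem}) give
\[
\sigma_{n,k}^2(p)\le C\big(n^3p^2\theta_*+n^4p^3\theta_*^{5/3}\big)\le C(\mu_n^*)^{4/3}.
\]
Hence $\sum_Sh_S=o_P(\mu_n^*)$. By (\ref{lln}), with probability tending to one, $|D_n|\ge\mu_n^*/8$ and $\sigma_{n,m_0}(\hat p)\le C(\mu_n^*)^{2/3}$. This proves the bound on $|T_n|$. Each $\xi_{m_0,r}$ has mean zero and variance one, so Chebyshev's inequality gives $\Phi(-|T_n^*|)\le T_n^{-2}$. Therefore the power tends to one.

(ii) Both models have edge probability $p$, and in each the parameter $\mu$ is at most $\mu_n^*$. Let $L_0$ and $L_1$ be their likelihood ratios with respect to $Q$. For any test $0\le\varphi\le1$, the sum of the error probabilities is
\[
\E_Q[\varphi L_0+(1-\varphi)L_1]\ge\E_Q\min\{L_0,L_1\}.
\]
By (\ref{contig}), there is $\eta>0$ such that $Q(\min\{L_0,L_1\}>\eta)\ge1/2$ for large $n$. The sum is then at least $\eta/2$. It is also at least $1-\E_Q|L_0-1|-\E_Q|L_1-1|=1-O(\mu_n^*)$, by Lemma \ref{lem6}.
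\qed

\end{document}
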